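# When Does Curvature in the Context Help? Sharp Regret Exponents for Contextual Continuum-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a contextual bandit whose payoff $f(x,y)$ is Lipschitz in a $d_x$-dimensional context $x$, and smooth and strongly concave in a $d_y$-dimensional arm $y$. The optimal regret is $\tilde\Theta(T^{(d_x+1)/(d_x+2)})$. Li, Chen and Hong (2019) asked whether curvature in the context lowers this rate. For payoffs that are also concave in $x$, we give an algorithm with regret $\tilde O(T^\gamma)$, where
$$\gamma=\frac{2d_x+m+4}{2d_x+m+8},\qquad m=\min\{d_y,2d_x\},$$
and we prove that no smaller exponent holds for all condition numbers. Concavity in the context therefore improves the worst-case exponent exactly when $d_y<2d_x$. We also determine the minimax exponent without strong concavity, for every smoothness order $s\in[1,2]$ in the arm. The proof extends Bronshtein's theorem: up to logarithms, Lipschitz biconvex functions have the same metric entropy as jointly convex ones.

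## 1 Introduction

In a bandit problem, a decision maker repeatedly picks an arm and observes a noisy payoff for that arm only. In the contextual version, she first sees side information on which the payoff depends. Personalized pricing is the standard example with continuous contexts and arms: the context describes a customer and the arm is a vector of prices.

Li, Chen and Hong (2019) showed that strong concavity in the arm removes $d_y$ from the exponent of the regret. They closed by asking whether curvature in the covariates can similarly reduce the effect of $d_x$, and what should then replace their partition into bins.

We study the natural form of this question. The payoff is concave in $y$ for each $x$, and concave in $x$ for each $y$. This expresses diminishing returns in the covariates and is much weaker than joint concavity. For instance, the revenue $y(\theta(x)-y)$ with concave $\theta$ has this property, yet it is not jointly concave even for $\theta(x)=x$.

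**Prior Work.** For payoffs that are Lipschitz in both variables, the optimal exponent is $(d_x+d_y+1)/(d_x+d_y+2)$ (Slivkins, 2014). Li, Chen and Hong (2019) obtain $(d_x+1)/(d_x+2)$ under smoothness and strong concavity in the arm. Akhavan et al. (2024) prove a matching lower bound, and show that plain concavity in the arm gives the same exponent. Without contexts, concavity gives regret $\tilde O(\mathrm{poly}(d_y)\sqrt T)$ (Lattimore, 2020; Bakhtiari et al., 2026).

Faster contextual rates are known under other assumptions. Chen and Gallego (2021) reach $(d_x+2)/(d_x+4)$ for a single price, assuming among other things that the optimal price is Lipschitz in the context. For finitely many arms, Hu, Kallus and Mao (2022) use higher smoothness. Chatterjee and Sen (2021) study a shape constraint, namely monotonicity in a scalar context. We know of no earlier result on concavity in the context with a continuum of arms.

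Our geometric arguments build on the entropy bound for convex functions of Bronshtein (1976). They also build on the combination of Macbeath regions with the Mahler volume by Arya, da Fonseca and Mount (2012).

**Main results and contributions.** Each rate below has the form $T^{(D+1)/(D+2)}$ for an effective dimension $D$.

| Dependence on the arm | Lipschitz in the context, and… | $D$ | Source |
|---|---|---|---|
| concave | nothing more | $d_x$ | prior work |
| smooth, strongly concave | concave | $\frac{d_x}2+\frac14\min\{d_y,2d_x\}$ | Theorems 1, 2 |
| concave, smoothness $s\in[1,2]$ | concave | $\frac{d_x}2+\frac12\min\{d_y/s,\,d_x\}$ | Theorem 3 |
| smooth, strongly concave | convex, or jointly concave in $(x,y)$ | $\frac{d_x}2$ | Proposition 3 |

Convex regression suggests that curvature should halve the dimension of the context. This is true in the last row and false under separate concavity, where the arm dimension returns to the exponent. Each coordinate of a smooth arm costs a quarter of a dimension, until the gain is used up at $d_y=2d_x$. For $d_x=d_y=1$ the exponent is $7/11$, strictly between $3/5$ and $2/3$.

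## 2 Problem Formulation

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^{d_y}$ with $d_x,d_y\ge1$, and let $f:\mathcal X\times\mathcal Y\to[0,1]$ be unknown. In epoch $t=1,\dots,T$ the decision maker sees $X_t\in\mathcal X$ and chooses $y_t\in\mathcal Y$. She receives $Z_t$, whose conditional mean given the past, $X_t$ and $y_t$ is $f(X_t,y_t)$.

Our upper bounds hold for every context sequence fixed in advance, and hence for i.i.d. contexts from any distribution. Our lower bounds use i.i.d. uniform contexts and Bernoulli payoffs.

**Regret.** Let $f^*(x)=\max_yf(x,y)$, attained at $y^*(x)$. The regret is
$$R(T)=\sum_{t=1}^T\mathbb E\,[f^*(X_t)-f(X_t,y_t)].$$

### 2.1 Assumptions

**Assumption 1 (Concavity in the arm).** For some $M_1\ge0$, the function $f(x,\cdot)+\frac{M_1}2\|\cdot\|^2$ is concave for all $x$.

**Assumption 2 (Lipschitz context).** The function $f(\cdot,y)$ is $M_2$-Lipschitz for all $y$.

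**Assumption 3 (Finite second moment).** The conditional second moment of $Z_t$ is at most $M_3$, where $M_3\ge1$.

**Assumption 4 (Smoothness of order $s\in[1,2]$).** If $s=1$, each $f(x,\cdot)$ is $M_4$-Lipschitz. If $s>1$, each $f(x,\cdot)$ is differentiable, has an interior maximizer $y^*(x)$, and satisfies
$$\|\nabla_yf(x,y)-\nabla_yf(x,y')\|\le M_4\|y-y'\|^{s-1}.$$

For $s=2$ and $M_1>0$, this is the Lipschitz case of the setting of Li, Chen and Hong (2019). The constant $M_4$ is the uniform Hessian bound used in their analysis. We add one condition.

**Assumption 5 (Concavity in the context).** The function $f(\cdot,y)$ is concave for all $y$.

Let $\mathcal F_s(M_1,M_2,M_4)$ be the class of payoffs satisfying Assumptions 1, 2, 4 and 5. Put
$$D_s=\frac{d_x+\min\{d_x,\,d_y/s\}}2,\qquad\gamma_s=\frac{D_s+1}{D_s+2}.$$
Constants may depend on $d_x,d_y,s$ and the $M_i$, and $\tilde O$ also hides powers of $\log T$. We do not optimize these dependencies.

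## 3 Our Algorithm

In this section and the next, $s=2$ and $M_1>0$. Fix an accuracy $\epsilon$, and write $\mathcal X_h=[h,1-h]^{d_x}$ and $\mathcal Y_h=[h,1-h]^{d_y}$.

**Overlapping bins.** A region on which one arm is nearly optimal can be long and thin, with an orientation that depends on $f$. We therefore keep bins of all shapes at once. A *rule* is a pair $(S,y)$, where $S$ is a simplex with vertices in $\epsilon^2\mathbb Z^{d_x}\cap\mathcal X$ and $y$ belongs to the grid $\mathcal G=\sqrt\epsilon\,\mathbb Z^{d_y}\cap\mathcal Y_{\sqrt\epsilon}$. Let $\mathcal E$ be the set of rules. A rule is *active* in epoch $t$ if $S$ contains the projection $\bar X_t$ of $X_t$ onto $\mathcal X_\epsilon$.

**Stochastic approximation over rules.** The active rules vote on an arm. A one-point gradient estimate (Flaxman et al., 2005) then shifts weight toward the rules that point uphill.

> **Algorithm 1: Stochastic approximation with overlapping bins**
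>
> Set $\eta=M_1\epsilon/(10d_yM_3)$, and $w_{S,y}=1$ for every rule. For $t=1,\dots,T$:
> 1. Observe $X_t$. Let $\hat y_t$ be the $w$-weighted average of the arms of the active rules.
> 2. Draw $U_t$ uniformly from $\{\pm e_1,\dots,\pm e_{d_y}\}$. Play $y_t=\hat y_t+\sqrt\epsilon\,U_t$.
> 3. Observe $Z_t$ and set $G_t=d_yZ_tU_t/\sqrt\epsilon$.
> 4. For each active rule $(S,y)$, multiply $w_{S,y}$ by $1+\alpha_y+\alpha_y^2-\beta_y$, where $\alpha_y=\eta\langle G_t,y-\hat y_t\rangle$ and $\beta_y=\eta M_1\|y-\hat y_t\|^2/10$.

**Remark.** Rules are the specialists of Freund et al. (1997). The update is a variant of that of Cesa-Bianchi, Mansour and Stoltz (2007), with a quadratic term for heavy tails in the manner of Catoni (2012). For fixed dimensions the running time is polynomial in $T$, with a large degree.

## 4 Analysis of the Regret

The algorithm competes with every rule on that rule's own bin.

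**Proposition 1.** Under Assumptions 1–4, for small $\epsilon$ and every rule $(S,y)$,
$$\mathbb E\sum_{t:\bar X_t\in S}\big[f(X_t,y)-f(X_t,y_t)-C\epsilon\big]\le\frac{\log|\mathcal E|}\eta .$$

The main work is to show that few rules are needed.

**Proposition 2.** For each $f\in\mathcal F_2(M_1,M_2,M_4)$ and small $\epsilon$, there are $N\le C\epsilon^{-D_2}\log^C(1/\epsilon)$ rules $(S_i,y_i)$ such that:

1. every point of $\mathcal X_\epsilon$ lies in at least one and at most $C\log^C(1/\epsilon)$ of the $S_i$;
2. $f^*(x)-f(x,y_i)\le C\epsilon\log^C(1/\epsilon)$ for all $x\in S_i$.

**Theorem 1.** Under Assumptions 1–5 with $s=2$ and $M_1>0$, Algorithm 1 with $\epsilon=T^{-1/(D_2+2)}$ satisfies
$$R(T)=\tilde O\Big(T^{\frac{2d_x+m+4}{2d_x+m+8}}\Big),\qquad m=\min\{d_y,2d_x\}.$$

To see where the exponent comes from, suppose that $N$ bins of volume $v$ are needed. They fit in $\mathcal X$, so $Nv$ is at most of order one. A small bin is needed only where $f(\cdot,y)$ bends sharply, and it then uses a volume $\epsilon^{d_x}/v$ of slopes in $x$. A concave Lipschitz function has only a bounded volume of slopes, but each of the $\epsilon^{-d_y/2}$ grid arms has its own supply. Hence $N\epsilon^{d_x}/v$ is at most of order $\epsilon^{-d_y/2}$. Multiplying the two constraints bounds $N$ by $\epsilon^{-d_x/2-d_y/4}$.

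The difficulty is that separate concavity gives no pointwise control of mixed derivatives. The optimal arm can therefore move quickly where $f(\cdot,y)$ is flat. Lemma 2 handles this by building a convex function whose curvature dominates the variation of $\nabla_yf$.

Both constraints can be nearly tight at once.

**Theorem 2.** For every $\gamma<\gamma_2$ and $M_2,M_4>0$, there are $M_1,c>0$ with the following property. For every $T$ and every algorithm, some infinitely differentiable $f\in\mathcal F_2(M_1,M_2,M_4)$ forces $R(T)\ge cT^\gamma$.

The hard payoffs consist of ridges nested inside ridges. At half of the scales, an arm coordinate tracks a context coordinate along a sharp ridge. At the other scales it is almost flat. The two effects cancel, so the Hessian in $y$ stays bounded above and below.

**Remark.** Some restriction on the condition number $M_4/M_1$ is necessary in Theorem 2. If $M_1=M_4$, then $f(x,\cdot)$ is a quadratic with fixed Hessian and $y^*$ is Lipschitz. The exponent $(d_x+2)/(d_x+4)$ is then attainable.

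The other natural curvature conditions behave more simply.

**Proposition 3.** Replace Assumption 5 by convexity of each $f(\cdot,y)$, or by joint concavity of $f$. Then Algorithm 1 with $\epsilon=T^{-2/(d_x+4)}$ has regret $\tilde O(T^{(d_x+2)/(d_x+4)})$ for every $d_y$. In both cases this rate is optimal up to logarithms when $M_1$ is a small enough constant.

## 5 Extension to General Concave Payoffs

We now drop strong concavity and allow any $s\in[1,2]$. The optimal arm may be discontinuous in the context. In place of bins, we encode a nearly optimal policy by a short list of values of $f$.

**Proposition 4.** For small $\epsilon$ there is a finite set $\Pi$ of maps $\mathcal X\to\mathcal Y$ with
$$\log|\Pi|\le C\epsilon^{-D_s}\log^C(1/\epsilon),$$
such that each $f\in\mathcal F_s(0,M_2,M_4)$ has a $\pi\in\Pi$ with $\sup_x[f^*(x)-f(x,\pi(x))]\le C\epsilon$.

**Theorem 3.** Fix $s\in[1,2]$ and $M_2,M_4>0$, and let the payoffs $Z_t$ lie in $[0,1]$. The minimax regret over $\mathcal F_s(0,M_2,M_4)$ is at most $\tilde O(T^{\gamma_s})$ and at least $T^{\gamma_s-o(1)}$.

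Here the exponent is exact for a single fixed class. The upper bound uses minimax duality and does not give an efficient algorithm.

For $s=1$, the encoding approximates the whole function. Call a function *biconvex* if it is convex in $x$ and in $y$ separately.

**Theorem 4.** Let $\mathcal N(\epsilon)$ be the covering number, in the supremum norm, of the 1-Lipschitz biconvex functions $\mathcal X\times\mathcal Y\to[0,1]$. For small $\epsilon$,
$$c\,\epsilon^{-(d_x+d_y)/2}\le\log\mathcal N(\epsilon)\le C\epsilon^{-(d_x+d_y)/2}\log^C(1/\epsilon).$$

The lower bound is that of Bronshtein (1976) for jointly convex functions. Applying his upper bound slice by slice gives only the exponent $(d_x+d_y+\min\{d_x,d_y\})/2$.

## 6 Conclusion and Future Work

Concavity in the context lowers the worst-case regret exponent exactly when $d_y<s\,d_x$, and we have determined by how much. Three questions remain open: the exponent at a fixed condition number, an efficient algorithm for Theorem 3, and whether the logarithms in Theorem 4 are needed.

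## 7 Appendix

Write $p=d_x$, $q=d_y$ and $n=p+q$. The loss $\ell=1-f$ is biconvex, and it is $M_4\sqrt q$-Lipschitz in $y$. The symbol $\nabla$ denotes the gradient in $y$, and $|A|$ denotes the volume of a body $A$. Put
$$\Lambda=\log(1/\epsilon),\qquad r=\epsilon^{1/s},\qquad\tau=\epsilon/r=r^{s-1}.$$
We write $a\lesssim b$ for $a\le C\Lambda^Cb$. Throughout, $\epsilon$ is below a suitable constant. Bounded horizons are absorbed into the constants.

### 7.1 Proof of Proposition 1

Let $\mathbb E_t$ condition on the past and on $X_t$. For an active rule put $v=y-\hat y_t$. By Assumption 3,
$$\mathbb E_t\alpha_y^2\le\eta^2qM_3\|v\|^2/\epsilon=\beta_y.$$
For small $\epsilon$ we have $\beta_y\le1/4$. Since $1+\alpha+\alpha^2\ge3/4$, all weights stay positive. By the definition of $\hat y_t$, the sum of $w_{S,y}\alpha_y$ over the active rules is zero. The total weight is therefore a supermartingale, and each final weight satisfies $\mathbb E\log w_{S,y}\le\log|\mathcal E|$.

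For real $\alpha$ and $0\le\beta\le1/4$,
$$\log(1+\alpha+\alpha^2-\beta)\ge\log(1+\alpha+\alpha^2)+\log(1-4\beta/3)\ge\alpha-\alpha^2/2-2\beta .$$
The vector $\mathbb E_tG_t$ consists of central differences, so it is within $M_4\sqrt{q\epsilon}$ of $\nabla f(X_t,\hat y_t)$. Strong concavity gives
$$\langle\nabla f(X_t,\hat y_t),v\rangle\ge f(X_t,y)-f(X_t,\hat y_t)+\tfrac{M_1}2\|v\|^2.$$
Thus, when the rule is active, the expected increment of $\eta^{-1}\log w_{S,y}$ is at least
$$f(X_t,y)-f(X_t,\hat y_t)+\tfrac{M_1}4\|v\|^2-M_4\sqrt{q\epsilon}\,\|v\|\ \ge\ f(X_t,y)-f(X_t,\hat y_t)-\frac{qM_4^2}{M_1}\epsilon .$$
Finally, $\mathbb E_tf(X_t,y_t)\ge f(X_t,\hat y_t)-M_4\epsilon/2$ because $U_t$ is symmetric. Sum over the active epochs. ∎

### 7.2 Proof of Proposition 2

Let $h$ be convex and continuous on $I=[0,1]^d$, and let $x$ be an interior point. Define
$$\Delta_uh(x)=h(x+u)+h(x-u)-2h(x),$$
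$$A_h(x)=\{u:\ x\pm u\in I,\ \Delta_uh(x)\le\epsilon\},$$
$$\partial_\epsilon h(x)=\{\xi:\ h(x')\ge h(x)+\langle\xi,x'-x\rangle-\epsilon\ \text{ for all }x'\in I\}.$$
The set $A_h(x)$ is a symmetric convex body, the analogue for functions of a Macbeath region. The next lemma adapts standard properties of these regions. Its second part uses the logarithmic Laplace transform, as in Klartag (2006).

**Lemma 1 (Regions of flatness).**

1. If $u\in\frac18A_h(x)$, then $\frac12A_h(x)\subset A_h(x+u)\subset2A_h(x)$.
2. Let $E$ be a measurable set of interior points. If $\partial_\epsilon h(x)\subset\{\|\xi\|\le R\}$ for all $x\in E$, then $\int_E|A_h(x)|^{-2}dx\le C_d(R/\epsilon)^d$.

**Proof of Lemma 1.** (1) Write $A=A_h(x)$. Subtract a supporting affine function, so that $h\ge0=h(x)$. Then $h\le t\epsilon$ on $x+tA$ for $t\in[0,1]$. If $u\in A/4$ and $v\in A$, then $x+u\pm v/2$ is the midpoint of $x+2u$ and $x\pm v$. Hence
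$$\Delta_{v/2}h(x+u)\le h(x+2u)+\tfrac12\Delta_vh(x)\le\epsilon .$$
This proves the first inclusion for all $u\in A/4$. If $u\in A/8$, then $-u\in\frac14A_h(x+u)$, and exchanging the two points gives the second.

(2) Put $\Xi=\partial_\epsilon h(x)$. The normalization above only translates $\Xi$, and it ensures $0\in\Xi$. Let $u$ be a boundary point of $A$. After replacing $u$ by $-u$ if necessary, either $h(x+u)\ge\epsilon/2$ or $x+u\in\partial I$. In both cases
$$h(x+tu)\ge t\epsilon/2-\epsilon\quad\text{whenever }x+tu\in I.$$
By separation, this affine minorant extends from the line to $I$. Its slope $\xi$ lies in $\Xi$ and satisfies $\langle\xi,u\rangle=\epsilon/2$. Therefore $\Xi-\Xi\supset\frac\epsilon2A^\circ$, where $A^\circ$ is the polar body.

The Rogers–Shephard inequality gives $|\Xi-\Xi|\le4^d|\Xi|$, and John's theorem gives $|A||A^\circ|\ge c_d$. So $|\Xi|\ge c\,\epsilon^d/|A|$.

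Return to the original $h$, and let $h^*(\xi)=\max_{x'\in I}[\langle\xi,x'\rangle-h(x')]$. Let $\nu_x$ be the probability measure on $\{\|\xi\|\le R\}$ with density proportional to
$$\exp\big((\langle\xi,x\rangle-h^*(\xi)-h(x))/\epsilon\big).$$
The exponent is nonpositive, and it is at least $-1$ on $\Xi$. For $x\in E$ the density is thus at most $e/|\Xi|$. Gaussians maximize entropy for a given covariance, so
$$\det\operatorname{Cov}(\nu_x)\ge c|\Xi|^2\ge c\,\epsilon^{2d}|A_h(x)|^{-2}.$$

The mean of $\nu_x$ is the gradient of the smooth, strictly convex function
$$x\mapsto\epsilon\log\int_{\|\xi\|\le R}e^{(\langle\xi,x\rangle-h^*(\xi))/\epsilon}d\xi.$$
It is an injective map into the ball of radius $R$, with Jacobian matrix $\operatorname{Cov}(\nu_x)/\epsilon$. A change of variables gives $c\,\epsilon^d\int_E|A_h|^{-2}\le CR^d$. ∎

**Lemma 2 (Control of the arm gradient).** Let $s\in[1,2]$ and $f\in\mathcal F_s(0,M_2,M_4)$. There are $C\Lambda$-Lipschitz functions $\phi_y$ on $\mathcal X$, jointly measurable in $(x,y)$, such that $\phi_y-\ell(\cdot,y)$ is convex and the bodies $A(x,y)=A_{\phi_y}(x)$ have the following properties.

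1. If $s>1$ and $u\in A(x,y)$, then $\|\nabla\ell(x+u,y)-\nabla\ell(x,y)\|\le C\Lambda\tau$.
2. For $x\in\mathcal X_{\epsilon/2}$, the body $A(x,y)$ contains the centered ball of radius $\epsilon/(C\Lambda)$.
3. $\int_{\mathcal X_{\epsilon/2}}|A(x,y)|^{-2}dx\lesssim\epsilon^{-p}$.

**Proof of Lemma 2.** For $s=1$ take $\phi_y=\ell(\cdot,y)$. For $s>1$ we use a quantitative form of the fact that squaring preserves differences of convex functions (Hartman, 1959).

Let $g_1,g_2$ be convex and $C$-Lipschitz, and suppose that $g=g_1-g_2$ satisfies $|g|\le H$. Put
$$\varphi=g_1+g_2+\frac{g^2}{2H}.$$
Its Lipschitz constant is bounded independently of $H$. We have $|\Delta_ug|\le\Delta_u(g_1+g_2)$ and
$$\Delta_u(g^2)(x)=(g(x+u)-g(x))^2+(g(x-u)-g(x))^2+2g(x)\Delta_ug(x).$$
It follows that
$$\Delta_u\varphi(x)\ge\frac{(g(x+u)-g(x))^2}{2H}.\tag{1}$$
In particular, $\varphi$ is convex.

Fix a coordinate $i\le q$. Let $v=e_i$ if $y_i\le1/2$, and $v=-e_i$ otherwise. Put $\Gamma_t=(\ell(\cdot,y+tv)-\ell(\cdot,y))/t$. Form $\varphi$ for each of the following pairs.

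- For each dyadic $t\in[r,1/4]$, take $g_1=\ell(\cdot,y)+\ell(\cdot,y+2tv)$ and $g_2=2\ell(\cdot,y+tv)$. Here $g=2t(\Gamma_{2t}-\Gamma_t)$, and we may take $H=M_4t^s$.
- Take $g_1=\ell(\cdot,y+v/2)$ and $g_2=\ell(\cdot,y)$. Here $g=\Gamma_{1/2}/2$, and we may take $H=1$.

Let $\phi_y$ be $\ell(\cdot,y)$ plus the sum of these $O(\Lambda)$ functions over all $i$.

If $u\in A(x,y)$, then by (1) each $g$ changes by at most $\sqrt{2H\epsilon}$ between $x$ and $x+u$. Let $t_0\in[r,2r)$ be the smallest dyadic scale used. By telescoping, $\Gamma_{t_0}$ changes by at most
$$C\sqrt\epsilon\sum_tt^{s/2-1}\le C\Lambda\sqrt\epsilon\,r^{s/2-1}=C\Lambda\tau.$$
Since $|\Gamma_{t_0}-\langle\nabla\ell,v\rangle|\le C\tau$, part 1 follows.

Part 2 follows from the Lipschitz bound. For $x\in\mathcal X_{\epsilon/2}$ and $\xi\in\partial_\epsilon\phi_y(x)$, testing at $x+\frac\epsilon2\xi/\|\xi\|$ gives $\|\xi\|\le C\Lambda$. Lemma 1(2) then gives part 3. ∎

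**Proof of Proposition 2.** Here $\tau=\sqrt\epsilon$. The sets
$$E_y=\{x\in\mathcal X_\epsilon:\|y^*(x)-y\|_\infty\le2\sqrt\epsilon\},\qquad y\in\mathcal G,$$
cover $\mathcal X_\epsilon$. If $x\in E_y$, then $\|\nabla\ell(x,y)\|\le C\sqrt\epsilon$. By Lemma 2(1) and strong convexity, $x+\frac18A(x,y)$ is contained in
$$E_y^+=\{x'\in\mathcal X_{\epsilon/2}:\|y^*(x')-y\|\le C\Lambda\sqrt\epsilon\}.$$
On $E_y^+$ we have $f^*-f(\cdot,y)\lesssim\epsilon$. Each context lies in $\lesssim1$ of the sets $E_y^+$.

*Covering.* Fix $y$, write $A(x)=A(x,y)$, and let $\kappa$ be a small constant depending on $p$. Choose a maximal family of points $x_i\in E_y$ for which the sets $x_i+\kappa A(x_i)$ are disjoint. It is finite by Lemma 2(2).

For $x\in E_y$, the set $x+\kappa A(x)$ meets some $x_i+\kappa A(x_i)$. Two applications of Lemma 1(1) give $A(x)\subset4A(x_i)$. Hence $x\in x_i+5\kappa A(x_i)$.

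For small $\kappa$, John's theorem provides a simplex between $x_i+6\kappa A(x_i)$ and $x_i+\frac1{16}A(x_i)$. Rounding its vertices to the grid moves them by elements of $\kappa A(x_i)$, by Lemma 2(2). Comparing support functions, the rounded simplex satisfies
$$x_i+5\kappa A(x_i)\subset S_i\subset x_i+\tfrac18A(x_i)\subset E_y^+ .$$
We take the rules $(S_i,y)$, over all $y\in\mathcal G$.

*Overlap.* If $x\in S_i$, then Lemma 1(1) shows that $x_i+\kappa A(x_i)$ lies in $x+A(x)$ and has volume at least $(\kappa/2)^p|A(x)|$. For each $y$, at most $(2/\kappa)^p$ indices $i$ can have this property. This proves properties 1 and 2.

*Counting.* By Lemma 1(1), the integral of $|A(\cdot)|^{-1}$ over $x_i+\kappa A(x_i)$ is at least $(\kappa/2)^p$. Hence
$$N\le C\sum_{y\in\mathcal G}\int_{E_y^+}|A(x,y)|^{-1}dx .$$
Since $\sum_y|E_y^+|\lesssim1$, Lemma 2(2) gives $N\lesssim\epsilon^{-p}$. Cauchy–Schwarz and Lemma 2(3) give
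$$N\lesssim(|\mathcal G|\,\epsilon^{-p})^{1/2}\le\epsilon^{-p/2-q/4}.$$
The smaller of these two bounds is $\epsilon^{-D_2}$. ∎

### 7.3 Proof of Theorem 1

Sum Proposition 1 over the rules of Proposition 2. By Assumption 2, each of these rules has $f^*(X_t)-f(X_t,y_i)\lesssim\epsilon$ whenever it is active. Each epoch is counted at least once and $\lesssim1$ times, and its regret is nonnegative. Therefore
$$R(T)\lesssim T\epsilon+\frac{N\log|\mathcal E|}\eta\lesssim T\epsilon+\epsilon^{-D_2-1}.$$
Substitute $\epsilon=T^{-1/(D_2+2)}$. ∎

### 7.4 Proof of Theorem 2

We treat all $s\in[1,2]$, which also gives the lower bound in Theorem 3. The construction is in the spirit of the iterated counterexamples for separately convex functions of Conti, Faraco and Maggi (2005).

Rescale the domain to $Q=[-1,1]^n$. Put $\mu=\min\{p,q/s\}$, so that $D_s=(p+\mu)/2$. Call a smooth function *strictly biconvex* if its Hessians in $x$ and in $y$ are positive definite on $Q$.

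A *pattern* $\omega$ is a set of disjoint pairs $(i,j)$, each matching a context coordinate with an arm coordinate. Unmatched coordinates are *free*. With $\psi_\rho(t)=\sqrt{t^2+\rho^2}-\rho$, define the nonnegative, strictly biconvex functions
$$\Phi_\omega=\sum_{(i,j)\in\omega}\psi_1(x_i-y_j)+\sum_{i\text{ free}}x_i^2+\sum_{j\text{ free}}y_j^2,$$
$$\Psi_\omega=\sum_{(i,j)\in\omega}\psi_\rho(x_i-y_j)+\sum_{i\text{ free}}x_i^2+\frac\rho{b^2}\sum_{j\text{ free}}y_j^2 .$$
The parameters $b$ and $\rho$ are chosen below.

Fix a smooth $\chi:Q\to[0,1]$ that equals $1$ near $0$ and vanishes near $\partial Q$. Fix $\lambda\in(0,1]$ so small that $\Phi_\omega-\lambda\chi$ and $\Phi_\omega\pm\lambda y_1\chi$ are strictly biconvex for every $\omega$.

**Lemma 3 (Gluing).** There are $a,b\in(0,\frac12]$, depending only on $p$ and $q$, with the following property. For all $0<\rho\le b^2$ and all patterns $\omega,\omega'$, some strictly biconvex $G$ equals $\Phi_\omega$ near $\partial Q$ and equals $-\lambda/2+a^2b\,\Psi_{\omega'}(z/a)$ on $aQ$.

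**Proof of Lemma 3.** Choose $a$ so that $G_1=\Phi_\omega-\lambda\chi\le-3\lambda/4$ on $aQ$ for all $\omega$. Put $b=\lambda/(4n)$. On $Q/a$ we have $0\le\Psi_{\omega'}\le n/a^2$. So $G_2=-\lambda/2+a^2b\,\Psi_{\omega'}(\cdot/a)$ takes values in $[-\lambda/2,-\lambda/4]$ on $Q$.

Let $\vartheta$ be smooth and convex, with $\vartheta(t)=|t|$ for $|t|\ge\lambda/4$. Put
$$G=\tfrac12\big(G_1+G_2+\vartheta(G_1-G_2)\big).$$
Then $G=G_1$ where $\chi=0$, and $G=G_2$ on $aQ$. The Hessian of $G$ is a convex combination of those of $G_1$ and $G_2$, plus a positive semidefinite matrix. ∎

**Step 1: nested boxes.** Fix an integer $K\ge1/b$. Put $\rho=K^{-2}$ and $H_k=(a^2b\rho)^k$. Constants $c_K,C_K$ may depend on $K$ but not on $k$.

Let $\omega_0=\emptyset$. Let $\omega_k$ have $\lfloor k\mu\rfloor-\lfloor(k-1)\mu\rfloor\le\min\{p,q\}$ pairs, taking the arm coordinates in cyclic order. Arm coordinate $j$ is then matched in $n_j(k)$ of the patterns $\omega_1,\dots,\omega_k$, where $|n_j(k)-k\mu/q|\le2$.

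We build smooth functions $\ell_k$ and axis-parallel boxes of level $k$. In the normalized coordinates $\zeta\in Q$ of each such box,
$$\ell_k=(\text{an affine function of }x)+H_k\Phi_{\omega_k}(\zeta).\tag{2}$$
Start with the box $Q$ and $\ell_0=\Phi_\emptyset=\|z\|^2$. To obtain $\ell_{k+1}$, replace $\Phi_{\omega_k}$ in every level-$k$ box by the function $G$ of Lemma 3 for $(\omega_k,\omega_{k+1})$.

The children of a box are defined in the coordinates $\zeta/a\in Q$, using the pattern $\omega_{k+1}$:

- Cut the range of each matched $x_i$ into $K^2$ equal intervals, and that of each free $x_i$ into $K$ equal intervals.
- Over each resulting cell, let a matched $y_j$ range over the same interval as its partner, and let a free $y_j$ range over $[-b,b]$.

On each child, $\Psi_{\omega_{k+1}}$ equals an affine function of $x$ plus $\rho\,\Phi_{\omega_{k+1}}$ in the child's coordinates. So (2) persists.

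There are $N_k=K^{pk+\lfloor k\mu\rfloor}\ge\rho^{-D_sk}/K$ boxes of level $k$. Their projections to the context space have disjoint interiors, and each has uniform probability $a^{pk}/N_k$. Their half-widths are at least $(a\rho)^k$ in each $x_i$, and equal to
$$w_{kj}=a^k\rho^{n_j(k)}b^{k-n_j(k)}$$
in $y_j$.

For signs $\sigma=(\sigma_B)$ indexed by the level-$k$ boxes, obtain $\ell^\sigma$ from $\ell_k$ by adding $\sigma_B\lambda H_k\,(y_1\chi)(\zeta)$ in each box $B$.

**Step 2: regularity.** Consider any point, and let $l\le k$ be the deepest level of a box containing it. There, $\ell^\sigma$ is an affine function of $x$ plus $H_l$ times a strictly biconvex function of $\zeta$. That function comes from a finite list depending only on $K$. So $\ell^\sigma$ is biconvex. It equals $\|z\|^2$ near $\partial Q$, so its minimizers in $y$ are interior.

The modification made in a level-$l$ box is $H_l$ times a smooth, compactly supported function of $\zeta$, again from a finite list. Its gradient in $x$ is at most $C_KH_l/(a\rho)^l=C_K(ab)^l$, which is summable in $l$.

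Since $\rho\le b$ and $\mu/q\le1/s$, we have $w_{lj}\ge c_K(a\rho^{1/s}b^{1-1/s})^l$. Hence
$$H_l/w_{lj}^s\le C_K(ab)^{(2-s)l}.\tag{3}$$
For fixed $x$, the level-$l$ modification is a single bump in $y$. With $w=\min_jw_{lj}$, its gradient is at most $C_KH_l/w$ and its Hessian is at most $C_KH_l/w^2$. Its smoothness constant of order $s$ is therefore at most $C_KH_l/w^s$. For $s<2$, (3) makes these constants summable.

For $s=2$, the first paragraph of this step shows that the eigenvalues of the Hessian in $y$ lie between $c_KH_l/\max_jw_{lj}^2$ and $C_KH_l/\min_jw_{lj}^2$. They are bounded above by (3). If $q\le2p$, then $\mu/q=1/2$ and $H_l/w_{lj}^2\ge c_K$, so they are also bounded below. If $q>2p$, we instead use only $2p$ arm coordinates in the construction and add the squares of the others to the loss. This changes neither $D_2$ nor the argument below.

Consequently, for a small $c'\le1/8$ independent of $k$, the payoffs $f^\sigma=\frac12-c'\ell^\sigma$ take values in $[\frac14,\frac34]$ and belong to $\mathcal F_s(0,M_2,M_4)$. For $s=2$ they belong to $\mathcal F_2(M_1,M_2,M_4)$, with $M_1>0$ independent of $k$.

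**Step 3: testing.** At $x=0$, both functions $\Phi_\omega\pm\lambda y_1\chi$ have a negative minimum over $y$. By continuity, there is $c_0\in(0,1)$ such that both minima are at most $-c_0$ when $\|x\|_\infty\le c_0$. Call a context *central* for a box $B$ if its normalized coordinates satisfy this bound.

Let $\sigma,\sigma'$ differ only at $B$, and let $x$ be central for $B$. The convex function $\ell_k(x,\cdot)$ has a critical point inside $B$. So at every arm it is at least the affine term in (2). Also $\ell^\sigma+\ell^{\sigma'}=2\ell_k$ at this context. Therefore the regrets of any arm under $f^\sigma$ and $f^{\sigma'}$ sum to at least $2c'c_0H_k$.

Let $k$ be the least integer with $TH_k^2\le N_k$. The two payoffs differ by at most $H_k/4$, and only on a set of contexts of probability at most $1/N_k$. The Kullback–Leibler divergence between the two laws of the history is thus at most $TH_k^2/(3N_k)\le1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$.

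Each context is independent of the past. So in each epoch, the two expected regrets from the central contexts of $B$ sum to at least $c'c_0^{p+1}H_ka^{pk}/N_k$. Summing over $t$ and $B$ and averaging over $\sigma$,
$$\max_\sigma R(T)\ge c_KTa^{pk}H_k=c_KT\rho^{k(1+\iota)},\qquad\iota=\frac{\log(a^{p+2}b)}{\log\rho}.$$
Minimality of $k$ gives $T\ge c_K\rho^{-(D_s+2)k}$. Hence
$$\max_\sigma R(T)\ge c_KT^{1-(1+\iota)/(D_s+2)}.$$
The constants $a$ and $b$ do not depend on $K$, so $\iota\to0$ as $K\to\infty$. ∎

### 7.5 Proof of Proposition 3

Suppose that one convex, $C\Lambda$-Lipschitz function $\phi$ satisfies $\|y^*(x+u)-y^*(x)\|\lesssim\sqrt\epsilon$ for all $u\in A_\phi(x)$. Run the covering argument of Section 7.2 once, on $\mathcal X_\epsilon$, and give $S_i$ the grid arm nearest to $y^*(x_i)$. By Lemma 1(2) and Cauchy–Schwarz, this yields Proposition 2 with
$$N\le C\int_{\mathcal X_{\epsilon/2}}|A_\phi|^{-1}\lesssim\epsilon^{-p/2}.$$
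Section 7.3 then gives the upper bound. It remains to find $\phi$.

If $f$ is convex in $x$, take $\phi=f^*$. The regrets of the arm $y^*(x)$ at $x+u$ and $x-u$ sum to at most $\Delta_uf^*(x)\le\epsilon$. Strong concavity gives the required bound.

If $f$ is jointly concave, consider $W(x,\xi)=\min_y[\ell(x,y)-\langle\xi,y\rangle]$ for $\xi\in[0,1]^q$. It is bounded, and it is convex and Lipschitz in $x$. Its gradient in $\xi$ is $1/M_1$-Lipschitz, and $\nabla_\xi W(x,0)=-y^*(x)$. The proof of Lemma 2 uses only these properties, and it supplies $\phi$.

If $y^*$ is Lipschitz, as in the remark after Theorem 2, take $\phi=\|x\|^2$.

For the lower bound, start from the loss $\|y\|^2\pm\|x\|^2$ on $Q$. Take the $K^p$ cubes of half-width $1/K$ that are centered on $\{y=0\}$ and tile it. Add $\sigma_B\lambda K^{-2}(y_1\chi)(\zeta)$ in each cube. This changes the Hessian by $O(\lambda)$, so a small $\lambda$ preserves the required curvature. Step 3 of Section 7.4, with height $K^{-2}$ and $K=\lceil T^{1/(p+4)}\rceil$, gives regret at least $cTK^{-2}$. ∎

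### 7.6 Proof of Proposition 4 and Theorem 4

Policies that assign an arm from an $\epsilon$-grid to each cube of side $\epsilon$ give $\log|\Pi|\lesssim\epsilon^{-p}$. It remains to prove the bound $\epsilon^{-p/2}r^{-q/2}$.

**Step 1: the encoding.** Let $\mathcal B$ be the set of biconvex functions $\mathcal X\times\mathcal Y\to[0,1]$ that are $M_2$-Lipschitz in $x$ and $M_4\sqrt q$-Lipschitz in $y$. It contains $\ell$ and is closed under suprema.

A *list* $L$ consists of pairs $(z_i,\alpha_i)\in[0,1]^n\times[0,2]$ with coordinates in $\epsilon^2\mathbb Z$. Let $F_L$ be the largest $F\in\mathcal B$ with $F(z_i)\le\alpha_i$ for all $i$.

To *pin* a point $z$, append a nearest grid point together with its value of $\ell$, rounded up. Starting from the empty list, pinning never increases $F_L$ and preserves $F_L\ge\ell$. It also ensures $F_L(z)\le\ell(z)+\epsilon/2$.

**Step 2: the region to approximate.** For $z=(x,y)$, let $A(z)$ be as in Lemma 2 and let $B(z)=A_{\ell(x,\cdot)}(y)$. On $\mathcal X_{\epsilon/2}\times\mathcal Y_{r/2}$ both bodies contain a ball of radius $\epsilon/(C\Lambda)$. So $V(z)=|A(z)||B(z)|$ lies in $[\epsilon^{2n},1]$ there. Put
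$$k=\lceil2n\log_2(1/\epsilon)\rceil+2,\quad m=\lceil\log_2(1/\epsilon)\rceil,\quad J=km,\quad\theta=1/(2J).$$
For $0\le j\le J$ and a large constant $C_1$, define
$$\Omega_j=\big\{z\in\mathcal X_{\epsilon(1-\theta)^j}\times\mathcal Y_{r(1-\theta)^j}:\ \|\nabla\ell(z)\|\le(j+1)C_1\Lambda\tau\big\}.$$
The gradient condition is omitted when $s=1$. These sets increase with $j$ and lie in $\mathcal X_{\epsilon/2}\times\mathcal Y_{r/2}$. They have two properties.

**(a)** If $z\in\Omega_j$ with $j<J$, $u\in\theta A(z)$ and $v\in\theta B(z)$, then $z+(u,0)$ and $z+(0,v)$ lie in $\Omega_{j+1}$.

**(b)** $\int_{\Omega_J}|A|^{-2}\lesssim\epsilon^{-p}$ and $\int_{\Omega_J}|B|^{-2}\lesssim r^{-q}$.

To prove them, write $h=\ell(x,\cdot)$ and take $y\in\mathcal Y_{r/2}$. Testing at distance $r/2$ from $y$ shows that $\partial_\epsilon h(y)$ lies within $C\tau$ of $\nabla h(y)$ if $s>1$, and within $C=C\tau$ of $0$ if $s=1$. Lemma 1(2) with $R\lesssim\tau$ gives the second bound in (b). The first is Lemma 2(3).

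In (a), the distance of each coordinate from the boundary is at least $1-\theta$ times its previous value. Lemma 2(1) controls the change of gradient along $u$. For $v$, we have $2v\in B(z)$. Normalizing $h\ge0=h(y)$,
$$h(y)-h(y+v)+\langle\nabla h(y+v),v\rangle\le h(y+2v)-2h(y+v)\le\epsilon.$$
So $\nabla h(y+v)\in\partial_\epsilon h(y)$, and the gradient changes by at most $C\tau$.

**Step 3: halving the error.**

**Lemma 4.** Let $H\ge\epsilon$ and $j+k\le J$. Suppose that $F_L\ge\ell$ everywhere and $F_L-\ell\le2H$ on $\Omega_{j+k}$. Then $\lesssim\epsilon^{-p/2}r^{-q/2}$ further pins achieve $F_L-\ell\le H$ on $\Omega_j$.

**Proof of Lemma 4.** While some $z_0\in\Omega_j$ has $F_L(z_0)-\ell(z_0)>H$, pin it. Consider one such pin, which changes $F$ to $F'$, and put $g=F-F'\ge0$. Then $g(z_0)\ge H/2$, and $g\le2H$ on $\Omega_{j+k}$.

*The decrease spreads.* Put $t=1/(28k)$ and $\sigma=t\theta$. A *move* from $z$ adds either $(u,0)$ with $u\in\sigma A(z)$, or $(0,v)$ with $v\in\sigma B(z)$.

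Write a move from $z\in\Omega_{j+k-1}$ as $tw$. By (a), $z\pm w\in\Omega_{j+k}$, so
$$\Delta_wF(z)\le\Delta_w\ell(z)+4H\le5H.$$
Convexity along $w$, together with $F'\le F$, gives
$$F'(z+tw)\le(1-t)F'(z)+tF(z+w),$$
$$F(z+tw)\ge(1+t)F(z)-tF(z-w).$$
Subtracting,
$$g(z+tw)\ge(1-t)g(z)-t\Delta_wF(z)\ge g(z)-7tH.$$
Every point within $k$ moves of $z_0$ therefore lies in $\Omega_{j+k}$ and has $g\ge H/4$.

*Finding a point where the bodies are comparable.* From $z_0$, make moves that more than double $V$ for as long as one exists. Since $V\in[\epsilon^{2n},1]$, this stops within $k-2$ moves. Call the final point $(x_*,y_*)$, and its bodies $A_*$ and $B_*$.

Take $x\in x_*+\sigma A_*$. Then $V(x,y_*)\le2|A_*||B_*|$, while $|A(x,y_*)|\ge2^{-p}|A_*|$ by Lemma 1(1). Hence $|B(x,y_*)|\le C|B_*|$.

Next take $y\in y_*+\sigma B(x,y_*)$. Then $|B(x,y)|\le2^q|B(x,y_*)|$ and $g(x,y)\ge H/4$. Therefore
$$\int_{\Omega_{j+k}}\frac g{|B|^2}\ \ge\ cH\sigma^q\int_{x_*+\sigma A_*}\frac{dx}{|B(x,y_*)|}\ \ge\ cH\sigma^n\frac{|A_*|}{|B_*|}.$$
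Moving first in $y$ and then in $x$ gives, in the same way,
$$\int_{\Omega_{j+k}}\frac g{|A|^2}\ \ge\ cH\sigma^n\frac{|B_*|}{|A_*|}.$$

*Counting pins.* The functions $g$ of successive pins sum to at most $2H$ on $\Omega_{j+k}$. Also $\sigma^{-1}\lesssim1$. By Cauchy–Schwarz and (b), the number $N$ of pins satisfies
$$N^2\le\Big(\sum_{\text{pins}}\frac{|A_*|}{|B_*|}\Big)\Big(\sum_{\text{pins}}\frac{|B_*|}{|A_*|}\Big)\lesssim r^{-q}\epsilon^{-p}.\qquad∎$$

**Step 4: conclusion.** Initially $F_L-\ell\le1\le2^m\epsilon$. Apply Lemma 4 with $H=2^i\epsilon$ and $j=ik$, for $i=m-1,\dots,0$. The resulting list has length $\lesssim\epsilon^{-p/2}r^{-q/2}$, and $0\le F_L-\ell\le\epsilon$ on $\Omega_0$. The logarithm of the number of lists of at most this length is also $\lesssim\epsilon^{-p/2}r^{-q/2}$.

To each such list associate a policy $\pi_L(x)\in\arg\min_yF_L(\bar x,y)$, where $\bar x$ is the projection of $x$ onto $\mathcal X_\epsilon$. Let $\bar y$ be the projection of $y^*(\bar x)$ onto $\mathcal Y_r$. By Assumption 4, $(\bar x,\bar y)\in\Omega_0$ and $\ell(\bar x,\bar y)\le\min_y\ell(\bar x,y)+C\epsilon$. For the list just built,
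$$\ell(\bar x,\pi_L(x))\le F_L(\bar x,\pi_L(x))\le F_L(\bar x,\bar y)\le\min_y\ell(\bar x,y)+C\epsilon.$$
Assumption 2 transfers this bound from $\bar x$ to $x$, which proves Proposition 4.

When $s=1$ we have $\Omega_0=\mathcal X_\epsilon\times\mathcal Y_\epsilon$, so $\|F_L-\ell\|_\infty\le C\epsilon$ by the Lipschitz property. This proves the upper bound in Theorem 4. ∎

### 7.7 Proof of Theorem 3

The lower bound was proved in Section 7.4. For the upper bound, we combine Proposition 4 with the information-theoretic argument of Russo and Van Roy (2016) and Bubeck et al. (2015). We use the following result.

**Lemma 5 (Lattimore, 2020, Theorem 3).** Let $\mathcal K\subset\mathbb R^q$ be a convex body containing a unit ball, and put $m_T=1/((T+1)\operatorname{diam}(\mathcal K)^2)$. Let $\mathcal H$ be the set of $T$-Lipschitz, $m_T$-strongly convex functions $\mathcal K\to[0,1]$. For every $\bar h\in\mathcal H$ and every finitely supported distribution $P$ on $\mathcal H$, some distribution $\nu$ on $\mathcal K$ satisfies
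$$\int\bar h\,d\nu-\mathbb E_{h\sim P}\min h\le\frac1T+\Big(Cq^4\log\frac{Tq}{m_T}\ \mathbb E_{h\sim P}\int(\bar h-h)^2d\nu\Big)^{1/2}.$$

We apply it to convex, $M_4\sqrt q$-Lipschitz functions $\mathcal Y\to[0,1]$. Rescale $\mathcal Y$ to $[-1,1]^q$, halve the functions, and add $\frac{m_T}2\|\cdot\|^2$. Then round $\nu$ to the grid of mesh $1/T$. For large $T$, this gives a distribution $\nu$ on the grid with
$$\int\bar h\,d\nu-\mathbb E_P\min h\le C\sqrt{\log T}\,\Big[\frac1T+\Big(\mathbb E_P\int(\bar h-h)^2d\nu\Big)^{1/2}\Big].\tag{4}$$

Restrict the decision maker in three ways. She plays only grid arms. She sees only the rounding $\tilde X_t$ of $X_t$ to the grid of mesh $1/T$. She replaces $Z_t$ by a Bernoulli variable with mean $Z_t$. She then has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the optimal Bayesian regret for each finitely supported prior on $(f,X_1,\dots,X_T)$.

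Take $\epsilon=T^{-1/(D_s+2)}$, and let $\pi^*\in\Pi$ be the policy that Proposition 4 assigns to $f$. Let $\mathbb E_t$ condition on her observations up to and including $\tilde X_t$. Put
$$\bar h=\mathbb E_t\,\ell(X_t,\cdot),\qquad h^\pi=\mathbb E_t[\ell(X_t,\cdot)\mid\pi^*=\pi].$$
These functions are convex and $M_4\sqrt q$-Lipschitz. Let $P$ be the conditional law of $h^{\pi^*}$, and draw $y_t$ from the distribution $\nu$ in (4). By Proposition 4 and Assumption 2,
$$\mathbb E_P\min h\le\mathbb E_t\,\ell(X_t,\pi^*(\tilde X_t))\le\mathbb E_t\min_y\ell(X_t,y)+C\epsilon .$$
So the conditional regret in epoch $t$ is at most $C\epsilon$ plus the right side of (4).

By Pinsker's inequality, $2\,\mathbb E_P\int(\bar h-h)^2d\nu$ is at most the conditional mutual information between $\pi^*$ and the arm and payoff of epoch $t$. By the chain rule, the expectations of these informations sum to at most $\log|\Pi|$. Cauchy–Schwarz now bounds the Bayesian regret by
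$$CT\epsilon+C\sqrt{T\log T\,(1+\log|\Pi|)}\ \lesssim\ T\epsilon+\sqrt{T\epsilon^{-D_s}}=2T^{\gamma_s}.\qquad∎$$
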